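# Probe then Train: Towards Provable Fine-Tuning under Imperfect Features and Ill-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning can distort pretrained features and raise the out-of-distribution (OOD) error. As a remedy, Kumar et al. (2022) recommended linear probing followed by fine-tuning (LP-FT). They proved that it works in two-layer linear networks with perfect features, and left imperfect features open. In this paper, we settle that case. For any target of norm at least one, the error of LP-FT is at all times within an absolute constant factor of the error of the probe, whatever the features, the dimensions and the training inputs. For a unit target, the worst-case ratio of squared errors tends to exactly $9/8$ as the probe becomes accurate. Averaged over a symmetric feature error, LP-FT improves on the probe to leading order. Our main tool is a lazy-training theorem that is uniform in time and contains no condition number. We also show that an unsupervised step before probing makes LP-FT minimax optimal up to a second-order term.

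## 1 Introduction

A pretrained model is usually adapted in one of two ways. Linear probing (LP) fits a new head on frozen features, so it cannot repair them. Fine-tuning updates all weights, but can damage the features on inputs that the training set does not cover.

Kumar et al. (2022) found that probing first and fine-tuning afterwards beats both methods empirically. They also proved that, in an overparameterized two-layer linear network, LP-FT has zero OOD error if the features are perfect. In that case, however, the probe already fits the data and fine-tuning never moves. For imperfect features the trajectory has no known closed form, and their invariants give only a lower bound on its error. Two questions remain. *How much of the probe's OOD accuracy can fine-tuning destroy?* And *why should it improve on the probe in directions that it never sees?*

Standard perturbation arguments give only a local answer. They need the probe's error to be polynomially small in the condition number $\kappa$ of the training inputs, so two nearly identical examples can make them vacuous. Bounding the length of the trajectory cannot remove $\kappa$, since that length can grow with $\kappa$ even for linear regression (Gupta et al., 2021).

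Our analysis has a parallel in Freeze then Train (Ye et al., 2023), a method for spurious correlations. It freezes the leading principal components and trains the rest, which limits the harm done by the non-realizable part of the labels. We observe that ill-conditioned gradient flow follows such a schedule by itself: it fits the leading components, holds them fixed, and trains the next ones. The resulting path can be long, but its steps are nearly orthogonal, so it encloses little area. We prove that this area controls the departure from linear dynamics, and that the bound for the extreme freeze-then-train schedule holds for every spectrum.

This yields four results.

1. LP-FT is never much worse than LP, and we find the sharp factor (Theorems 1 and 2).
2. Fine-tuning removes part of the bias that non-realizable labels put into the probe, which helps outside the training span (Theorem 3).
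3. Smooth least-squares models stay close to their linearization for all time under a condition that is invariant to linear changes of the outputs (Theorem 4).
4. Probing on whitened principal components makes LP-FT minimax optimal up to second order (Theorem 5).

**Related Works on fine-tuning.** We use the model of Kumar et al. (2022). Shachaf et al. (2021) study fine-tuning with linear teachers. Ren et al. (2023) study the effect of the initial head, and Tomihari and Sato (2024) analyze LP-FT within the tangent kernel approximation. Boursier and Flammarion (2026) observe experimentally that LP-FT can distort ReLU features. To our knowledge, no earlier work bounds the OOD error of LP-FT for arbitrary features and inputs.

**Related Works on lazy training.** The time-uniform results of Chizat et al. (2019, Theorem 2.4) and Bartlett et al. (2021, Theorem 5.1), applied to our model with a unit target, cover initial errors of order $\kappa^{-3/2}$ and $\kappa^{-1}$ respectively. Boix-Adserà and Littwin (2023) need no conditioning, but their bound grows with time. Our condition resembles the affine-invariant condition for Newton's method (Deuflhard and Heindl, 1979). Our proof borrows rough-path estimates (Young, 1936; Lyons, 1998; Gubinelli, 2004; Davie, 2008) and classical facts on triangular truncation (Gohberg and Krein, 1970; Kwapień and Pełczyński, 1970). We prove the versions we use.

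## 2 Preliminary

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. Network parameters are treated as one Euclidean vector. The letters $c,C$ denote positive **absolute** constants that may change between lines.

**OOD error.** Labels are $y=w_*^\top x$ with $w_*\in\mathbb R^d\setminus\{0\}$. We measure a predictor $w$ by $\|w-w_*\|$, its largest error on a unit test input. If test inputs have second moment $\Sigma\succ0$, our upper bounds on ratios of squared errors apply to the test loss after multiplication by the condition number of $\Sigma$.

**Imperfect features.** The pretrained extractor $B_0\in\mathbb R^{k\times d}$ has orthonormal rows. Its error $\varepsilon$ is the distance from $w_*$ to its row space. Perfect features have $\varepsilon=0$.

**Goal.** We want to compare LP-FT with LP for every $\varepsilon$, with no assumption on the spectrum of the training inputs.

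## 3 Theory: Understand LP-FT under Imperfect Features

All proofs are in Appendices A and B.

### 3.1 Problem Setup

**Data.** We observe $X\in\mathbb R^{n\times d}$ and $Y=Xw_*$. Let $S$ be the row space of $X$ and $m=\dim S$. Let $P$ and $P_\perp$ project onto $S$ and $S^\perp$, and put $H=2X^\top X$.

**Models.** The network $x\mapsto v^\top Bx$ has predictor $w=B^\top v$ and error $r=w-w_*$. We assume that $XB_0^\top$ has full column rank, so the probe is unique. Then $M=B_0PB_0^\top$ satisfies $0\prec M\preceq I$.

**Optimization.** The probe is $v_{lp}=(XB_0^\top)^\dagger Y$, with predictor $w_{lp}=B_0^\top v_{lp}$. It is linear in $w_*$ and exact on the row space of $B_0$, so
$$\delta:=\|w_{lp}-w_*\|\le\big(1+\|(XB_0^\top)^\dagger X\|\big)\varepsilon .$$
Fine-tuning is gradient flow on $L=\|Xw-Y\|^2=\frac12r^\top Hr$:
$$\dot v=-BHr,\qquad \dot B=-v(Hr)^\top .\tag{1}$$
LP-FT starts this flow at $(v_{lp},B_0)$.

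### 3.2 Theoretical Analysis: Conditioning Does Not Matter

We first describe the trajectory up to a second-order error that is uniform over training sets.

**Lemma 1.** *Start (1) at $(v_0,B_0)$ with $a=\|v_0\|^2>0$ and initial error $r_0$. Put $\Gamma=aI+B_0^\top B_0$ and $\bar r(t)=\exp(-t\Gamma H)r_0$. If $\|Pr_0\|\le ca$, the flow converges to zero training loss, and*
$$\|r(t)-\bar r(t)\|\le C\sqrt{1+1/a}\;\frac{\|Pr_0\|^2}{a}\qquad\text{for all }t\in[0,\infty].$$
*Moreover,*
$$\bar r(\infty)=P_\perp r_0-P_\perp B_0^\top(aI+M)^{-1}B_0Pr_0.\tag{2}$$

Combining this with a global bound on the head answers the first question. Define
$$\Phi(a)=\Big(1+\frac1{4a(a+1)}\Big)^{1/2}.$$

**Theorem 1 (Upper Bound).** *For all $X,B_0,w_*$ as above and every $t\ge0$, LP-FT satisfies*
$$\|w(t)-w_*\|\le C\big(1+\|w_*\|^{-3/2}\big)\,\delta.\tag{3}$$
*If $\delta\le ca$, where $a=\|w_{lp}\|^2$, then also*
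$$\|w(t)-w_*\|\le\Phi(a)\,(1+C\delta/a)\,\delta.\tag{4}$$
*Unless $w_{lp}=0$, the flow converges to zero training loss.*

Bound (3) has no smallness assumption, so any bound on the probe's error transfers to LP-FT. For $\|w_*\|=1$ and small $\delta$, bound (4) gives a squared error of at most $(9/8+C\delta)\delta^2$. This factor is sharp.

**Theorem 2 (Lower Bound).** *For every $a>0$ there is a sequence of instances with $k=1$, $m=2$, $d=4$ and $\|w_{lp}\|^2=a$ along which $\delta\to0$ and $\|w(\infty)-w_*\|/\delta\to\Phi(a)$.*

For the second question, write $w_*=w^\circ+\zeta$, where $\zeta$ is the projection of $w_*$ onto $S\cap\ker B_0$. We call $\zeta$ the **non-realizable part**: it appears in the labels, but no head can fit it. We will see that
$$v_{lp}=v^\circ+z,\qquad v^\circ=M^{-1}B_0Pw_*,\qquad z=(XB_0^\top)^\dagger X\zeta.\tag{5}$$
Thus $z$ is the bias that $\zeta$ puts into the probe. Fine-tuning shrinks this bias.

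**Theorem 3 (Average Gain).** *Let $\mathbb E$ average over the two targets $w_*=w^\circ\pm\zeta$. Suppose their common norm $\nu$ is at least $1$ and both probe errors are at most $\delta\le c$. Then $P(w(\infty)-w_*)=0$, and*
$$\mathbb E\|w(\infty)-w_*\|^2=\mathbb E\|P_\perp(w_{lp}-w_*)\|^2-z^\top(I-M)\big[I-(I+M/\nu^2)^{-2}\big]z+\mathcal O(\delta^3),$$
*where $\mathcal O$ hides an absolute constant.*

The subtracted term is nonnegative, and positive whenever $(I-M)z\ne0$. So LP-FT removes the probe's error on $S$ and, to leading order, also lowers its average error on $S^\perp$. The sign symmetry holds, for example, when the feature error has a uniformly random direction in $\ker B_0$.

### 3.3 Lazy Training without a Condition Number

Lemma 1 follows from a general result. Let $e:\mathbb R^p\to\mathbb R^m$ be $C^3$, with Jacobian $J$ satisfying $J(\theta_0)J(\theta_0)^\top=I$. For any $\Theta\succ0$, let $\theta_t$ be the gradient flow of $L=\frac12e^\top\Theta e$ from $\theta_0$. The flow of the linearized model is
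$$\bar\theta_t=\theta_0-J(\theta_0)^\top\big(I-\exp(-t\Theta)\big)e(\theta_0).$$
Every loss $\frac12\|f(\theta)-y\|^2$ with an invertible initial tangent kernel $\Theta$ has this form, with $e=\Theta^{-1/2}(f-y)$.

For an $m\times m$ matrix $Z$, put $\mathcal D_\theta(Z)=\sum_{i,j}Z_{ij}\nabla^2e_j(\theta)\nabla e_i(\theta)$. We use two conditions on the ball of radius $1/\gamma$ around $\theta_0$.

- **(A)** $\|D^2e\|\le\gamma$ and $\|D^3e\|\le\gamma^2$, as multilinear maps.
- **(B)** For antisymmetric $Z$, $\|\mathcal D_\theta(Z)\|\le\gamma\|Z\|_F$ and $\|(\mathcal D_\theta-\mathcal D_{\theta'})(Z)\|\le\gamma^2\|\theta-\theta'\|\|Z\|_F$.

Set $\Lambda=1$ if (B) holds, and $\Lambda=\log_2(2m)$ otherwise.

**Theorem 4 (Linearization Bound).** *Assume (A), and let $\rho=\|e(\theta_0)\|$. If $\Lambda\gamma\rho\le c$, then for every $\Theta\succ0$ the flow converges to a zero of $e$, $L(\theta_t)\le\rho^2/(2t)$, and*
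$$\sup_{t\ge0}\|\theta_t-\bar\theta_t\|\le C\Lambda\gamma\rho^2.\tag{6}$$
*Under (A) alone, the factor $\Lambda$ in (6) cannot be replaced by $o(\log m)$.*

Here $\rho$ is the length of one Gauss–Newton step. Both $\rho$ and $\gamma$ are unchanged when $f-y$ is multiplied by an invertible matrix. For a linear network, they therefore depend on the inputs only through their span. Our two-layer model satisfies (B), so its bounds are also dimension-free.

## 4 Method: Improving the Probe

LP-FT shrinks the bias $z$ but does not remove it, and $z$ can be far larger than $\varepsilon$ when $X$ is ill-conditioned. Like Ye et al. (2023), we counter the non-realizable part with a step that does not use labels.

### 4.1 Method: Whiten, Probe, then Train

**Step 1. Unsupervised stage.** Compute the principal components through the compact SVD $X=V\Omega U^\top$.

**Step 2. Frozen stage.** Keep $B_0$ fixed and probe on the whitened data $(\Omega^{-1}V^\top X,\ \Omega^{-1}V^\top Y)=(U^\top,U^\top w_*)$. This returns $v^\circ$.

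**Step 3. Train stage.** Run (1) on the original data from $(v^\circ,B_0)$.

### 4.2 Theoretical Guarantees

Let $\mu=\lambda_{\min}(M)^{1/2}$, the cosine of the largest principal angle between the features and $S$.

**Theorem 5 (Whitened Probe Bound).** *If $\|w_*\|\ge1$ and $\varepsilon\le c\mu$, the method converges to zero training loss and*
$$\|w(\infty)-w_*\|\le\varepsilon/\mu+C\varepsilon^2 .$$
*If $m<d$, no estimator based on $(X,Y,B_0)$ has error below $\varepsilon/\mu$ for all targets with norm at least $1$ and feature error at most $\varepsilon$.*

### 4.3 Discussions

**Relation to optimal recovery.** The value $\varepsilon/\mu$, and a linear estimator attaining it, are known (Maday et al., 2015; Binev et al., 2017). The new part of Theorem 5 is that training both layers preserves this value on every training set.

**Scope.** The LP-FT results concern gradient flow, scalar outputs and noiseless labels. Theorem 2 shows that (3) must deteriorate as $\|w_*\|\to0$, but we do not claim that the exponent $3/2$ is optimal. Theorem 4 covers smooth nonlinear networks, although there $\gamma$ and $\rho$ may depend on the data in other ways.

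## 5 Conclusions

We bounded the OOD error of LP-FT with imperfect features at all times and for all training inputs. To leading order, fine-tuning a probed head loses at most a sharp explicit factor and gains on average. Both facts follow from controlling the area that the trajectory encloses while principal components are fitted one after another.

## A Proof of Theorems

We begin with Theorem 4, on which Lemma 1 and the other theorems depend. All flows exist for all time, since $\|\theta_t-\theta_0\|\le\sqrt{tL(\theta_0)}$.

### A.1 Proof of Theorem 4

**Proof sketch.** We measure time intervals by a quantity $\omega$ that is invariant under rescaling of time. Lemma 2 bounds increments by $\sqrt\omega$ and nonlinear remainders by $\Lambda\omega$. We then show that $\omega$ never exceeds $\rho^2/2$.

Replacing $e(\theta)$ by $\gamma e(\theta_0+\theta/\gamma)$ multiplies $\rho$ and all displacements by $\gamma$, so we may take $\gamma=1$. Write $e_t,J_t,L_t$ for values along the flow, and put
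$$A_t=J_tJ_t^\top,\qquad g_t=\Theta e_t,\qquad Q_t=-\int_0^tg_\tau\,d\tau .$$
Then $\dot\theta=J^\top\dot Q$ and $\dot e=A\dot Q$. Write $\theta_{st}=\theta_t-\theta_s$, and likewise $e_{st}$ and $Q_{st}$. Define
$$R_{st}=\theta_{st}-J_s^\top Q_{st},\qquad F_{st}=e_{st}-A_sQ_{st},$$
$$Z_{st}=\int_s^tQ_{s\tau}\,dQ_\tau^\top,\qquad \Delta_{st}=\int_s^te_{s\tau}\,dQ_\tau^\top-A_sZ_{st}.$$
We have $Z_{st}+Z_{st}^\top=Q_{st}Q_{st}^\top$. The antisymmetric part of $Z_{st}$ is the enclosed area. Finally, let
$$\omega(s,t)=\int_s^t(\tau-s)\|\dot\theta_\tau\|^2d\tau=\int_s^t(L_\tau-L_t)\,d\tau .$$
The first form shows that $\omega(s,u)+\omega(u,t)\le\omega(s,t)$.

**Lemma 2.** *Assume (A) with $\gamma=1$, with no condition on $\rho$. There is an absolute $c_0>0$ such that, if $\omega(0,T)\le c_0/\Lambda^2$, then for all $0\le s\le t\le T$ and $\omega=\omega(s,t)$,*
$$\|\theta_{0t}\|\le\tfrac12,\quad \|Q_{st}\|+(t-s)\|g_t\|\le C\sqrt\omega,\quad \|R_{st}\|+\|F_{st}\|\le C\Lambda\omega,\quad|\operatorname{tr}\Delta_{st}|\le\omega .$$

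**Bound $\omega$.** While Lemma 2 applies, $A_0=I$ gives
$$2\omega(0,T)\le2\int_0^TL_\tau\,d\tau=-\int_0^T\langle e_\tau,dQ_\tau\rangle=-\langle e_0,Q_T\rangle-\tfrac12\|Q_T\|^2-\operatorname{tr}\Delta_{0T}\le\tfrac12\rho^2+\omega(0,T).$$
So $\omega(0,T)$ and $\int_0^TL$ are at most $\rho^2/2$. If $\rho^2\le c_0/\Lambda^2$, continuity extends these bounds to all $T$. As $L$ decreases, $L_t\le\rho^2/(2t)$.

Since $\|\theta_{0t}\|\le1/2$, we have $A_t\succeq I/4$ and $\dot L\le-\frac12\lambda_{\min}(\Theta)L$. Hence $g_t$ decays exponentially, and $\theta_t$ converges to a zero of $e$.

**Compare the flows.** Let $\bar Q_t=-(I-\exp(-t\Theta))e_0$. From $\dot Q_t=-\Theta(e_0+Q_t+F_{0t})$ we obtain
$$Q_t-\bar Q_t=-(I-\exp(-t\Theta))F_{0t}-\int_0^t\Theta\exp(-(t-\tau)\Theta)\,(F_{0\tau}-F_{0t})\,d\tau .$$
Lemma 2 gives $\|F_{0\tau}\|\le C\Lambda\rho^2$, $\|\theta_{0\tau}\|\le C\rho$ and $\|g_\tau\|\le C\rho/\tau$. Thus
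$$\|\partial_\tau F_{0\tau}\|=\|(A_\tau-I)g_\tau\|\le C\rho^2/\tau .$$
Use the size bound for $\tau\le t/2$ and the derivative bound for $\tau\ge t/2$. In both cases, $\|F_{0\tau}-F_{0t}\|\le C\Lambda\rho^2(t-\tau)/t$.

Since $\|\Theta\exp(-u\Theta)\|\le1/u$, it follows that $\|Q_t-\bar Q_t\|\le C\Lambda\rho^2$. Now (6) follows from $\theta_t-\bar\theta_t=J_0^\top(Q_t-\bar Q_t)+R_{0t}$.

**The logarithm is necessary.** Let $\theta=(x,\alpha)\in\mathbb R^m\times\mathbb R$ start at $0$, and take
$$e=x+\alpha Nx-\rho q,\qquad q=m^{-1/2}\mathbf 1,\qquad \Theta=\operatorname{diag}(\lambda_i),\quad\lambda_i=3^i .$$
Here $N_{ii}=0$ and $N_{ij}=1/(\pi(j-i))$. Hilbert's inequality states that $\|N\|\le1$, so (A) holds with $\gamma=1$. The linearized flow keeps $\alpha=0$, whereas $\dot\alpha=-\langle Nx,g\rangle$.

Fix $m\ge2$ and let $\rho\to0$. By (6), $x_t/\rho\to(I-\exp(-t\Theta))q$ and $g_t/\rho\to-\Theta\exp(-t\Theta)q$. The exponential decay of $L$ justifies dominated convergence, so
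$$\frac{\alpha_\infty}{\rho^2}\to\frac1m\sum_{i,j}\frac{N_{ij}\lambda_j}{\lambda_i+\lambda_j}=\frac1{\pi m}\sum_{i<j}\frac{\lambda_j-\lambda_i}{(\lambda_i+\lambda_j)(j-i)}\ge\frac1{2\pi m}\sum_{i<j}\frac1{j-i}\ge c\log m.\qquad\square$$

### A.2 Proof of Theorem 1

**Proof sketch.** For an accurate probe, we bound the linear flow in Lemma 1. Otherwise it suffices to keep the predictor bounded, which follows from the next lemma. Write $\nu=\|w_*\|$.

**Lemma 3.** *Every solution of (1) satisfies $\|v(t)\|^2\le\|v(0)\|^2+C\nu$.*

**Case $\delta\le ca$.** Let $y=\bar r(t)$. Then $y=\Gamma^{1/2}E\,\Gamma^{-1/2}r_0$, where $E=\exp(-t\Gamma^{1/2}H\Gamma^{1/2})$. Since $E^2\preceq E$,
$$y^\top\Gamma^{-1}y\le y^\top\Gamma^{-1}r_0\le\|\Gamma^{-1}y\|\,\delta .$$
We follow the usual proof of Kantorovich's inequality. The spectrum of $\Gamma^{-1}$ lies between $\alpha=1/(a+1)$ and $\beta=1/a$, so
$$(\alpha+\beta)\,y^\top\Gamma^{-1}y\ge\|\Gamma^{-1}y\|^2+\alpha\beta\|y\|^2\ge2\sqrt{\alpha\beta}\,\|\Gamma^{-1}y\|\|y\| .$$
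Hence $\|y\|\le\frac{\alpha+\beta}{2\sqrt{\alpha\beta}}\delta=\Phi(a)\delta$. Lemma 1 and $\sqrt{1+1/a}\le2\Phi(a)$ give (4).

Either $a\ge1$, or $\nu\le\sqrt a+\delta\le2\sqrt a$. So $\Phi(a)\le1+1/(2\sqrt a)\le2+1/\nu$, which gives (3).

**Case $\delta>ca$.** If $\delta\le\nu/2$, then $a\ge\nu^2/4$. So in this case $\min(\nu,\nu^2)\le C\delta$.

By (1), $BB^\top-vv^\top$ is conserved (Du et al., 2018). Therefore
$$\|w\|^2=v^\top BB^\top v\le\|v\|^2+\|v\|^4.\tag{7}$$
Lemma 3, together with $\sqrt a\le\nu+\delta$ and $a\le C\delta$, gives
$$\|w(t)-w_*\|\le C(\delta+\nu+\sqrt\nu).$$
Now (3) follows from $\nu+\sqrt\nu\le2(1+\nu^{-3/2})\min(\nu,\nu^2)$.

**Convergence.** We argue as in Ye et al. (2023). If $w_{lp}\ne0$, then $L_0<\|Y\|^2$, so $\|Xw(t)\|\ge\|Y\|-\sqrt{L_0}>0$. By (7), $\|v(t)\|$ is bounded away from zero. Since $\dot L\le-\|v\|^2\|Hr\|^2$, both $L$ and $Hr$ decay exponentially. Finally, $\theta=(v,B)$ satisfies $\|\dot\theta\|\le\|\theta\|\|Hr\|$, so it stays bounded and converges. $\square$

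### A.3 Proof of Theorem 2

Choose $\phi\in(0,\pi/2)$ with $\cos^2\phi=a/(2a+1)$, and put
$$\tau=\frac{\cos\phi\sin\phi}{a+\cos^2\phi}=\frac1{2\sqrt{a(a+1)}} .$$
Let $B_0=b^\top$ with $b=(\cos\phi,0,\sin\phi,0)^\top$. For $\eta,s>0$, let $X$ have rows $(\eta,\tau,0,0)$ and $(0,1,0,0)$. Set $x=(-\tau,\eta,1,0)^\top$ and $w_*=\sqrt a\,b-sx$.

Since $Xb\perp Xx$, we have $w_{lp}=\sqrt a\,b$ and $r_0=sx$. By (2), $\bar r(\infty)=s(1+\tau^2)(0,0,1,0)^\top$. Lemma 1 gives
$$\frac{\|w(\infty)-w_*\|}{\delta}=\frac{1+\tau^2+\mathcal O_a(s)}{\sqrt{1+\tau^2+\eta^2}}\longrightarrow\sqrt{1+\tau^2}=\Phi(a)\qquad(s,\eta\to0).\qquad\square$$

### A.4 Proof of Theorem 3

The orthogonal complement of $S\cap\ker B_0$ in $S$ is the range of $PB_0^\top$. It contains $Pw^\circ$, and $B_0Pw^\circ=B_0Pw_*$. Hence $Pw^\circ=PB_0^\top v^\circ$. This proves (5) and shows that
$$h:=B_0^\top v^\circ-w^\circ\in S^\perp .$$

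The two initial errors are $r_0^\pm=h\pm(B_0^\top z-\zeta)$. Averaging their squared norms gives $\|h\|^2+\|z\|^2+\|\zeta\|^2\le\delta^2$. Also $B_0Pr_0^\pm=\pm Mz$.

The squared head norms $a_\pm$ satisfy $a_\pm\ge1/4$ and $|1/a_\pm-1/\nu^2|\le C\delta$. Lemma 1 therefore gives zero training loss and
$$r^\pm(\infty)=h\pm P_\perp B_0^\top(I+M/\nu^2)^{-1}z+\mathcal O(\delta^2).$$
For the probe, $P_\perp r_0^\pm=h\pm P_\perp B_0^\top z$. Square and average both expressions. The terms linear in $z$ cancel, and $B_0P_\perp B_0^\top=I-M$ gives the formula. $\square$

### A.5 Proof of Theorem 5

Let $\xi=(I-B_0^\top B_0)w_*$. Then $\|\xi\|=\varepsilon$, and $\zeta$ is an orthogonal projection of $\xi$. So $\|\zeta\|\le\varepsilon$ and $\|\xi-\zeta\|\le\varepsilon$.

With $h$ as in A.4, $(I-B_0^\top B_0)h=\zeta-\xi$. Since $h\in S^\perp$ and $\|B_0P_\perp\|^2=1-\mu^2$,
$$\mu^2\|h\|^2\le\|h\|^2-\|B_0h\|^2=\|\xi-\zeta\|^2\le\varepsilon^2 .$$
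Step 3 starts with $r_0=h-\zeta$, whose norm is at most $2\varepsilon/\mu\le1/2$. Thus $a\ge1/4$. As $Pr_0=-\zeta\in\ker B_0$, Lemma 1 gives $\|r(\infty)-h\|\le C\varepsilon^2$.

For the lower bound, take a unit $u\in S^\perp$ with $\|B_0u\|^2=1-\mu^2$, and a head $v$ of large norm. The targets $B_0^\top v\pm(\varepsilon/\mu)u$ have feature error $\varepsilon$ and identical labels. They are $2\varepsilon/\mu$ apart. $\square$

## B Proof of Lemmas

Let $\|\cdot\|_\circ$ be the Frobenius norm if (B) holds, and the trace norm otherwise. In both cases, $\|xy^\top\|_\circ=\|x\|\|y\|$ and $\|A\,\Xi\,A'\|_\circ\le\|A\|\|\Xi\|_\circ\|A'\|$.

### B.1 Two Classical Facts

**Lemma 4.** *If $G$ is symmetric, $\Theta\succ0$ and $\Xi=G\Theta$, then $\|\Xi\|_\circ\le\Lambda\|\Xi+\Xi^\top\|_\circ$.*

*Proof.* Put $N=\Xi+\Xi^\top$. It suffices to show that $\|\Xi-\Xi^\top\|_\circ\le\Lambda\|N\|_\circ$. In the eigenbasis of $\Theta$,
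$$(\Xi-\Xi^\top)_{ij}=\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}N_{ij}.\tag{8}$$
This proves the Frobenius case.

For the trace norm, note that $\Xi$ is similar to $\Theta^{1/2}G\Theta^{1/2}$ and has real eigenvalues. It is therefore upper triangular in some orthonormal basis. There, $(\Xi-\Xi^\top)_{ij}=\operatorname{sign}(j-i)N_{ij}$.

Write the indices with $\lceil\log_2m\rceil$ binary digits. Let $N_l$ keep the entries of $N$ whose indices agree in all digits above digit $l$. This is a block-diagonal restriction, so $\|N_l\|_\circ\le\|N\|_\circ$. Let $E_l$ be diagonal, with entry $1$ or $-1$ according as digit $l$ is $0$ or $1$. Then
$$\Xi-\Xi^\top=\sum_l\tfrac12(E_lN_l-N_lE_l),$$
and each term has norm at most $\|N\|_\circ$. $\square$

The multiplier in (8) approaches its extreme values $\pm1$ when one principal component is frozen before the other is trained.

**Lemma 5 (Sewing).** *Let $x_{st}$ take values in a normed space, with $\|x_{st}\|=O((t-s)^2)$ uniformly on $[0,T]$. If $\|x_{st}-x_{su}-x_{ut}\|\le\beta\,\omega(s,t)^{3/2}$ for all $s\le u\le t$, then $\|x_{st}\|\le8\beta\,\omega(s,t)^{3/2}$.*

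*Proof.* Take a partition of $[s,t]$ with $j$ interior points. By superadditivity, some interior point $t_i$ has $\omega(t_{i-1},t_{i+1})\le2\omega(s,t)/j$. Deleting it changes $\sum_ix_{t_it_{i+1}}$ by at most $\beta(2\omega(s,t)/j)^{3/2}$. Delete all interior points in this way, and use $\sum_{j\ge1}(2/j)^{3/2}<8$. The original sum tends to zero with the mesh. $\square$

### B.2 Proof of Lemma 2

We may assume $e_0\ne0$. By uniqueness of solutions, $\sigma_t=\|\dot\theta_t\|$ is then positive for all $t$. Let $K$ be a large absolute constant and $c_0=K^{-8}$, so that $\Lambda\sqrt\omega\le K^{-4}$. In this proof, $C$ does not depend on $K$. Define
$$\Psi(T')=\sup_{0\le s<t\le T'}\frac{\max\{\|Q_{st}\|^2,\ (\|Z_{st}\|_\circ+\|R_{st}\|)/\Lambda\}}{\omega(s,t)} .$$
After division by $(t-s)^2$, the numerator and denominator extend continuously to $s=t$, and the denominator is positive. So $\Psi$ is continuous, and Taylor expansion gives $\Psi(0+)\le2$.

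We show, for $T'\le T$, that $\Psi(T')\le K^2$ implies $\Psi(T')\le CK$. For large $K$, continuity then gives $\Psi(T)\le K^2$, and the estimates below prove the lemma. So assume $\Psi(T')\le K^2$ and work in $[0,T']$.

**Step 1. Increments.** We have $\|R_{st}\|\le K^2\Lambda\omega\le\sqrt\omega$. Hence $\|\theta_{0t}\|\le(K+1)K^{-4}\le1/2$, and the singular values of $J_t$ lie in $[1/2,3/2]$. By (A) and the identity $F_{st}=(e_{st}-J_s\theta_{st})+J_sR_{st}$,
$$\|\theta_{st}\|+\|e_{st}\|+\|A_t-A_s\|\le CK\sqrt\omega,\qquad\|F_{st}\|\le CK^2\Lambda\omega .$$
Write $\mathcal D_s=\mathcal D_{\theta_s}$. For any pair $(Q,Z)=(Q_{s't'},Z_{s't'})$,
$$\|\mathcal D_s(Z)\|\le C(\|Q\|^2+\|Z\|_\circ),\qquad\|(\mathcal D_u-\mathcal D_s)(Z)\|\le C\|\theta_{su}\|(\|Q\|^2+\|Z\|_\circ).\tag{9}$$
Indeed, (A) bounds $\mathcal D$ and its Lipschitz constant on rank-one matrices. In the trace-norm case, apply this to the SVD of $Z$. In the Frobenius case, apply it to the symmetric part $\frac12QQ^\top$, and apply (B) to the antisymmetric part.

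**Step 2. Third-order terms.** Put $\Delta'_{st}=R_{st}-\mathcal D_s(Z_{st})$. Using $Z_{st}=Z_{su}+Z_{ut}+Q_{su}Q_{ut}^\top$, we compute
$$\Delta_{st}-\Delta_{su}-\Delta_{ut}=F_{su}Q_{ut}^\top+(A_u-A_s)Z_{ut},$$
$$\Delta'_{st}-\Delta'_{su}-\Delta'_{ut}=\big[(J_u-J_s)^\top Q_{ut}-\mathcal D_s(Q_{su}Q_{ut}^\top)\big]+(\mathcal D_u-\mathcal D_s)(Z_{ut}).$$
Since $A_u-A_s$ is symmetric, the trace of the first right-hand side is
$$\langle F_{su},Q_{ut}\rangle+\tfrac12Q_{ut}^\top(A_u-A_s)Q_{ut}.$$
By Taylor's theorem and $\theta_{su}=J_s^\top Q_{su}+R_{su}$, the bracket has norm at most $(\frac12\|\theta_{su}\|^2+\|R_{su}\|)\|Q_{ut}\|$.

By Step 1, both right-hand sides and the trace are bounded by $CK^3\Lambda\omega(s,t)^{3/2}$. Each of $\Delta$, $\operatorname{tr}\Delta$ and $\Delta'$ is $O((t-s)^2)$, so Lemma 5 gives
$$\|\Delta_{st}\|_\circ+|\operatorname{tr}\Delta_{st}|+\|\Delta'_{st}\|\le CK^3\Lambda\omega^{3/2}\le C\omega/K.\tag{10}$$

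**Step 3. Speed.** We have $\nabla^2L=J^\top\Theta J+\sum_jg_j\nabla^2e_j\succeq-\|g\|I$ and $\|g\|\le2\sigma$. Therefore
$$\sigma\dot\sigma=-\dot\theta^\top\nabla^2L\,\dot\theta\le2\sigma^3,$$
that is, $\partial_t(1/\sigma)\ge-2$. Put $x=(t-s)\sigma_t$. Then $\sigma_\tau\ge\sigma_t/(1+2x)$ on $[s,t]$, so
$$\omega\ge\frac{x^2}{2(1+2x)^2}.$$
Since $\omega\le1/32$, this forces $x\le1/2$, and then $x\le3\sqrt\omega$. Thus $(t-s)\|g_t\|\le6\sqrt\omega$.

**Step 4. Area.** Fix $s<t$ and drop these subscripts. Define
$$G=\int_s^t(e_\tau-e_t)(e_\tau-e_t)^\top d\tau,\qquad b=\int_s^t(e_\tau-e_t)\,d\tau .$$
Steps 1 and 3 give $\|b\|\|g_t\|\le CK\omega$. Since $dQ_\tau=-\Theta e_\tau d\tau$,
$$\int_s^te_{s\tau}\,dQ_\tau^\top=e_{st}Q^\top-G\Theta-bg_t^\top .$$
The left side equals $A_sZ+\Delta$. Substituting $e_{st}=A_sQ+F$ and $QQ^\top-Z=Z^\top$ gives
$$G\Theta=A_sZ^\top+E,\qquad E=FQ^\top-\Delta-bg_t^\top.\tag{11}$$
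By the preceding estimates, $\|E\|_\circ+|\operatorname{tr}E|\le CK\omega$.

First take traces in (11). The left side gives
$$\operatorname{tr}(G\Theta)=\int_s^t\langle g_\tau-g_t,e_\tau-e_t\rangle\,d\tau=2\omega-2\langle g_t,b\rangle .$$
On the right, $\operatorname{tr}(A_sZ^\top)=\frac12Q^\top A_sQ\ge\|Q\|^2/8$. Hence $\|Q\|^2\le CK\omega$.

Next apply Lemma 4 to
$$\Xi=(A_s^{-1/2}GA_s^{-1/2})(A_s^{1/2}\Theta A_s^{1/2})=A_s^{1/2}Z^\top A_s^{1/2}+A_s^{-1/2}EA_s^{1/2}.$$
Since $Z+Z^\top=QQ^\top$, we have $\|\Xi+\Xi^\top\|_\circ\le CK\omega$. Thus $\|Z\|_\circ\le CK\Lambda\omega$.

Finally, (9) and (10) give $\|R\|\le CK\Lambda\omega$. So $\Psi(T')\le CK$. $\square$

### B.3 Proof of Lemma 1

**Conditions (A) and (B).** This part holds at any base point $(v_0,B_0)$ with $v_0\ne0$, whether or not $B_0$ has orthonormal rows. Let the columns of $U$ be an orthonormal basis of $S$, and put
$$W=U(U^\top\Gamma U)^{-1/2},\qquad e(v,B)=W^\top(B^\top v-w_*).$$
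Then $H=W\Theta W^\top$ for some $\Theta\succ0$, and $L=\frac12e^\top\Theta e$. Also
$$J^\top q=\big(BWq,\ v(Wq)^\top\big),\qquad J_0J_0^\top=W^\top\Gamma W=I.$$
The last identity gives $\|W\|\le a^{-1/2}$ and $\|B_0W\|\le1$.

Take $\gamma=2/\sqrt a$. Since $\|D^2e\|\le\|W\|$ and $D^3e=0$, condition (A) holds. Differentiating $J^\top$ gives
$$\mathcal D_{(v,B)}(Z)=\big(v\operatorname{tr}(WZW^\top),\ BWZW^\top\big).$$
The first component vanishes for antisymmetric $Z$. On the ball of radius $\sqrt a/2$ we have $\|BW\|\le3/2$. So the second component has Frobenius norm at most $\gamma\|Z\|_F$, and its Lipschitz constant is at most $\|Z\|_F/a$. Thus (B) holds and $\Lambda=1$.

**The predictor.** Since $\rho\le\|Pr_0\|/\sqrt a$, Theorem 4 applies. It gives convergence, $\|\theta_t-\bar\theta_t\|\le C\rho^2/\sqrt a$ and $\|\theta_t-\theta_0\|\le C\rho$.

The derivative $Dw$ at $\theta_0$ satisfies $Dw\,Dw^\top=\Gamma$, so its norm is $\sqrt{a+1}$. The linearized error $r_0+Dw(\bar\theta_t-\theta_0)$ solves $\dot{\bar r}=-\Gamma H\bar r$. The remainder of $w$ beyond its linearization is $(B-B_0)^\top(v-v_0)$. Therefore
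$$\|r(t)-\bar r(t)\|\le C\sqrt{a+1}\,\rho^2/\sqrt a+C\rho^2,$$
which is the stated bound.

**The limit.** We have $\bar r(\infty)=r_0-\Gamma q$ for some $q\in S$, and $P\bar r(\infty)=0$. Multiplying $P\Gamma q=Pr_0$ by $B_0$ gives $(aI+M)B_0q=B_0Pr_0$. Substituting this into $\bar r(\infty)=P_\perp r_0-P_\perp B_0^\top B_0q$ proves (2). $\square$

### B.4 Proof of Lemma 3

Let $a_t=\|v(t)\|^2$. By (1),
$$\dot a_t=-2w^\top Hr=-4L-2w_*^\top Hr.$$
At any time $s$ with $a_s>0$, use the normalization of B.3 with base point $\theta_s$. In it, $Hr=Wg$ and $\|W\|\le a_s^{-1/2}$. Rescaling to $\gamma=1$ multiplies $Q$ by $\gamma$ and $\omega$ by $\gamma^2=4/a_s$.

Put $c_1=c_0/4$. Whenever $\omega(s,t)\le c_1a_s$, Lemma 2 gives
$$\Big\|\int_s^tHr\,d\tau\Big\|\le C\sqrt{\omega(s,t)/a_s}\le C.$$
Since $\int_s^tL\ge\omega(s,t)$, there is an absolute $C_1$ such that
$$a_t\le a_s+C_1\nu-4\omega(s,t)\qquad\text{whenever }\omega(s,t)\le c_1a_s.\tag{12}$$

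Let $\bar a=\max\{a_0,C_1\nu/(4c_1)\}$, and suppose $a_T>\bar a$. Let $s$ be the last time before $T$ with $a_s=\bar a$. If $\omega(s,t)=c_1\bar a$ for some $t\in(s,T]$, then (12) gives $a_t\le\bar a$, a contradiction. So $\omega(s,T)<c_1\bar a$, and (12) yields $a_T\le\bar a+C_1\nu\le a_0+C\nu$. $\square$
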